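# A Short Proof of the Error Bound for Convex Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error bound of Tomioka, Suzuki, Hayashi and Kashima for tensor estimation with the overlapped Schatten 1-norm. The original proof computes a dual norm, confines the residual to a cone, and then makes a second estimate for the error. We show that the dual norm is not needed, and that a single inequality gives both the cone condition and the error. The hypotheses are unchanged, and the constant drops from $32$ to $3\sqrt2$. Two refinements give the optimal constant $3/2$. Furthermore, we derive both statistical consequences of the bound from one elementary lemma and Gaussian concentration.

## 1 Introduction

A tensor can be unfolded into a matrix along each of its modes. When all the unfoldings have low rank, the tensor can be estimated by least squares, with the average of their Schatten 1-norms as a penalty [4, 7, 12, 13].

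Tomioka et al. [15] analyzed this estimator. Their main result, Theorem 1, is a deterministic error bound under restricted strong convexity. Their Theorems 2 and 3 apply it to noisy tensor decomposition and to random Gaussian design. Later work has treated other tensor penalties [11, 14] and lower bounds on the sample size [8].

The proof in [15] has three stages. A Hölder-like inequality is obtained by computing the dual of the overlapped norm. A cone condition is then obtained from decomposability, following Negahban and Wainwright [9]. Finally, optimality is used a second time to bound the error.

Leaner arguments are known for vectors and matrices. For the Lasso, one comparison of objective values gives both the cone and the error [1]. For matrices, Koltchinskii et al. [5] test the estimator against a subgradient at the truth. They estimate the subgradient term and the noise term separately, once for the cone and once for the error. Mirsky's inequality offers another short route (see Zhang [16]). However, the cone it produces contains every matrix of the true rank, so the assumption of [15] does not cover it.

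In this paper, we replace the first stage by one use of the Cauchy–Schwarz inequality. We replace the other two by one inequality, in which the noise and the subgradient are merged into a matrix of spectral norm at most $3$. The single comparison is borrowed from the Lasso literature. The test matrix, which expresses decomposability in dual form, is borrowed from [5]. The outline is therefore the standard one, and what we save over those arguments is the tensor duality and the separate estimates.

The statistical consequences usually rest on Gaussian comparison theorems and peeling [3, 9]. We obtain them from a form of an inequality of Plan and Vershynin [10], which we prove directly in a few lines.

## 2 Notation

In this section, we fix the notation and record the three facts, (1)–(3), on which the main proof rests.

Tensors belong to $\mathbb R^{n_1\times\cdots\times n_K}$ and have $N=\prod_k n_k$ entries. The mode-$k$ unfolding $W_{(k)}$ of $\mathcal W$ is the $n_k\times(N/n_k)$ matrix whose columns are the mode-$k$ fibers. Unfolding preserves the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. We write $\operatorname{avg}_k$ for $\frac1K\sum_{k=1}^K$.

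For a matrix $A$, let $\|A\|_{S_1}$ be the sum of its singular values and $\|A\|_{S_\infty}$ the largest one. If $A=\sum_j\sigma_ju_jv_j^\top$ is a singular value decomposition with all $\sigma_j>0$, put $\operatorname{sgn}A=\sum_ju_jv_j^\top$. This matrix has spectral norm at most $1$. Since $\langle Z,A\rangle=\sum_j\sigma_ju_j^\top Zv_j$, we have

$$
|\langle Z,A\rangle|\le\|Z\|_{S_\infty}\|A\|_{S_1},\qquad\langle\operatorname{sgn}A,A\rangle=\|A\|_{S_1}.\tag{1}
$$

For tensors, define

$$
\|\mathcal W\|_{S_1}=\operatorname{avg}_k\|W_{(k)}\|_{S_1},\qquad\|\mathcal X\|_{\rm mean}=\operatorname{avg}_k\|X_{(k)}\|_{S_\infty}.
$$

The Hölder-like inequality of [15] has the following direct proof.

**Lemma 1.** *All tensors $\mathcal W$ and $\mathcal X$ satisfy*

$$
|\langle\mathcal W,\mathcal X\rangle|\le\|\mathcal W\|_{S_1}\|\mathcal X\|_{\rm mean}.\tag{2}
$$

*Proof.* By (1), $|\langle\mathcal W,\mathcal X\rangle|^{1/2}\le\|W_{(k)}\|_{S_1}^{1/2}\|X_{(k)}\|_{S_\infty}^{1/2}$ for every $k$. Average over $k$ and apply the Cauchy–Schwarz inequality. $\square$

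Finally, let $\mathcal W^*$ be the true tensor. Let $r_k$ be the rank of $W^*_{(k)}$, and let $U_k$ and $V_k$ hold its $r_k$ left and right singular vectors. Put

$$
E_k=U_kV_k^\top=\operatorname{sgn}W^*_{(k)},\qquad\rho=\operatorname{avg}_k\sqrt{r_k}.
$$

On matrices associated with mode $k$, define the complementary orthogonal projections

$$
A''=(I-U_kU_k^\top)A(I-V_kV_k^\top),\qquad A'=A-A''.
$$

For a tensor $\Delta$, the two parts of $\Delta_{(k)}$ are written $\Delta_k'$ and $\Delta_k''$.

In orthonormal bases extending $U_k$ and $V_k$, the matrix $A'$ keeps the first $r_k$ rows and the first $r_k$ columns of $A$, and is zero elsewhere. Every row and column has length at most $\|A\|_{S_\infty}$. Counting the common corner only once gives

$$
\|A'\|_F^2\le2r_k\|A\|_{S_\infty}^2-\|U_k^\top AV_k\|_F^2.\tag{3}
$$

The negative term is used only in Section 4.

## 3 Theory

We prove the deterministic bound in Section 3.1. We then verify its hypotheses for noisy tensor decomposition in Section 3.2 and for random Gaussian design in Section 3.3.

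### 3.1 Main result

We observe $y_i=\langle\mathcal X_i,\mathcal W^*\rangle+\epsilon_i$ for $i=1,\dots,M$. Write $\mathfrak X(\mathcal W)=(\langle\mathcal X_i,\mathcal W\rangle)_{i=1}^M$, with adjoint $\mathfrak X^*(\epsilon)=\sum_i\epsilon_i\mathcal X_i$. For $\lambda>0$, let $\hat{\mathcal W}$ be any solution of

$$
\operatorname*{minimize}_{\mathcal W}\quad\frac1{2M}\|y-\mathfrak X(\mathcal W)\|_2^2+\lambda\|\mathcal W\|_{S_1}.\tag{4}
$$

**Assumption 1** (Restricted strong convexity). *There is $\kappa>0$ such that $\|\mathfrak X(\Delta)\|_2^2/M\ge\kappa\|\Delta\|_F^2$ for every $\Delta$ in the cone*

$$
\operatorname{avg}_k\|\Delta_k''\|_{S_1}\le3\operatorname{avg}_k\|\Delta_k'\|_{S_1}.\tag{5}
$$

This is the assumption of [15]. The further condition $\operatorname{rank}(\Delta_k')\le2r_k$ listed there holds for every tensor, because in the bases above $\Delta_k'$ is supported on $r_k$ rows and $r_k$ columns.

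The next statement is Theorem 1 of [15], with $3\sqrt2$ in place of $32$.

**Theorem 1.** *If $\lambda\ge2\|\mathfrak X^*(\epsilon)\|_{\rm mean}/M$ and Assumption 1 holds, then*

$$
\|\hat{\mathcal W}-\mathcal W^*\|_F\le\frac{3\sqrt2\,\lambda\rho}{\kappa}=\frac{3\sqrt2\,\lambda\sum_{k=1}^K\sqrt{r_k}}{\kappa K}.
$$

*Proof.* Let $\Delta=\hat{\mathcal W}-\mathcal W^*$. Compare the values of (4) at $\hat{\mathcal W}$ and $\mathcal W^*$, and multiply by $2/\lambda$. The noise term $\frac2{\lambda M}\langle\mathfrak X^*(\epsilon),\Delta\rangle$ is at most $\|\Delta\|_{S_1}$ by (2), so

$$
\frac{\|\mathfrak X(\Delta)\|_2^2}{\lambda M}\le\|\Delta\|_{S_1}+2\|\mathcal W^*\|_{S_1}-2\|\hat{\mathcal W}\|_{S_1}.\tag{6}
$$

The matrices $E_k$ and $\operatorname{sgn}\Delta_k''$ have orthogonal column spaces and orthogonal row spaces, so their sum has spectral norm at most $1$. With $Z_k=\operatorname{sgn}\Delta_{(k)}$, (1) gives

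$$
\begin{aligned}
\|\Delta_{(k)}\|_{S_1}&=\langle Z_k,\Delta_k'+\Delta_k''\rangle\le\langle Z_k,\Delta_k'\rangle+\|\Delta_k''\|_{S_1},\\
\|\hat W_{(k)}\|_{S_1}&\ge\langle E_k+\operatorname{sgn}\Delta_k'',\,W^*_{(k)}+\Delta_k'+\Delta_k''\rangle=\|W^*_{(k)}\|_{S_1}+\langle E_k,\Delta_k'\rangle+\|\Delta_k''\|_{S_1}.
\end{aligned}
$$

Put $B_k=Z_k-2E_k$, so that $\|B_k\|_{S_\infty}\le3$. Substituting in (6), we obtain

$$
\frac{\|\mathfrak X(\Delta)\|_2^2}{\lambda M}+\operatorname{avg}_k\|\Delta_k''\|_{S_1}\le\operatorname{avg}_k\langle B_k,\Delta_k'\rangle.\tag{7}
$$

By (1), the right side is at most $3\operatorname{avg}_k\|\Delta_k'\|_{S_1}$. Hence $\Delta$ lies in the cone (5), and the left side is at least $\kappa\|\Delta\|_F^2/\lambda$. The right side also equals $\operatorname{avg}_k\langle B_k',\Delta_{(k)}\rangle$, which is at most $3\sqrt2\,\rho\|\Delta\|_F$ by (3). The claim follows. $\square$

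### 3.2 Noisy Tensor Decomposition

In this subsection and the next, the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Put

$$
d=\operatorname{avg}_k\bigl(\sqrt{n_k}+\sqrt{N/n_k}\bigr)\ge2N^{1/4},\qquad\mu=\sqrt{2/\pi}.
$$

The only result we quote is Gaussian concentration [2, Theorem 5.6]. If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz for the Euclidean norm, then

$$
\mathbb P\bigl(f(g)\ge\mathbb Ef(g)+t\bigr)\le e^{-t^2/(2L^2)}\qquad(t>0).\tag{8}
$$

The following lemma controls both the noise and the design. It is a one-sided form of [10, Lemma 2.1(a)], which is deduced there from the symmetrization and contraction theorems. We keep the term-by-term replacement from the usual proof of contraction [6, Theorem 4.12], but an independent copy of the maximizer does the work of both theorems.

**Lemma 2.** *Let $x_1,\dots,x_m$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $S$ be a nonempty set of unit vectors. For either sign $s=\pm1$,*

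$$
\mathbb E\sup_{u\in S}\sum_{i=1}^ms\bigl(|\langle x_i,u\rangle|-\mu\bigr)\le2\sqrt m\;\mathbb E\sup_{u\in S}\langle x_1,u\rangle.
$$

*Proof.* By monotone convergence, we may take $S$ finite. Let $h$ be any real function on $S$, and let $x$ be standard Gaussian. Let $v=v(x)$ maximize $h(u)+s|\langle x,u\rangle|$ over $S$, with ties broken in a fixed order. Let $w$ have the law of $v$ and be independent of $x$. Then $\mathbb Eh(w)=\mathbb Eh(v)$ and $\mathbb E|\langle x,w\rangle|=\mu$. Therefore

$$
\begin{aligned}
\mathbb E\max_u\bigl[h(u)+s(|\langle x,u\rangle|-\mu)\bigr]
&=\tfrac12\mathbb E\bigl[h(v)+h(w)+2s(|\langle x,v\rangle|-|\langle x,w\rangle|)\bigr]\\
&\le\tfrac12\mathbb E\bigl[h(v)+h(w)+2|\langle x,v-w\rangle|\bigr]\\
&\le\tfrac12\mathbb E\max_u\bigl[h(u)+2\langle x,u\rangle\bigr]+\tfrac12\mathbb E\max_u\bigl[h(u)-2\langle x,u\rangle\bigr].
\end{aligned}
$$

The last two terms are equal by the symmetry of $x$. Apply this for $i=1,\dots,m$ in turn, conditioning on the other vectors and letting $h$ be the sum of the other terms. Each step replaces the $i$th term by $2\langle x_i,u\rangle$. Finally, $\sum_ix_i$ has the law of $\sqrt m\,x_1$. $\square$

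The sign $s=+1$ bounds the noise.

**Lemma 3.** *A standard Gaussian tensor $\mathcal G$ satisfies $\mathbb E\|\mathcal G\|_{\rm mean}\le2d$. Moreover, $\|\mathcal G\|_{\rm mean}\le3d$ with probability at least $1-e^{-d^2/2}$.*

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^m$. Its direction $\theta$ is uniform on the sphere and independent of its length, so $\mathbb E\|\theta\|_1=\mathbb E\|g\|_1/\mathbb E\|g\|_2\ge\mu\sqrt m$.

Let $G$ be a standard Gaussian $m\times n$ matrix with top right singular vector $v$. Let $O$ be an independent, uniformly random orthogonal $m\times m$ matrix. Given $G$, the vector $OGv$ is uniform on the sphere of radius $\|G\|_{S_\infty}$. Since $OG$ has the law of $G$, Lemma 2 applied to the unit sphere gives

$$
\mu\sqrt m\;\mathbb E\|G\|_{S_\infty}\le\mathbb E\|OGv\|_1\le\mathbb E\max_{\|u\|_2=1}\|Gu\|_1\le\mu m+2\sqrt{mn}.
$$

As $2/\mu<3$, we get $\mathbb E\|G\|_{S_\infty}\le\sqrt m+3\sqrt n$. Averaging with the same bound for $G^\top$ gives $2(\sqrt m+\sqrt n)$. Applying this to each unfolding proves the first claim. The second follows from (8), because $\|\cdot\|_{\rm mean}$ is a norm bounded by $\|\cdot\|_F$. $\square$

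**Theorem 2.** *Let $\mathfrak X$ be the vectorization, so that $M=N$, and let $\lambda=6\sigma d/N$. With probability at least $1-e^{-d^2/2}$,*

$$
\|\hat{\mathcal W}-\mathcal W^*\|_F^2\le648\,\sigma^2d^2\rho^2.
$$

*Proof.* Assumption 1 holds with $\kappa=1/N$. The tensor $\mathfrak X^*(\epsilon)/\sigma$ is standard Gaussian, so Lemma 3 gives the condition on $\lambda$. Apply Theorem 1. $\square$

This is Theorem 2 of [15] with explicit constants. If $n_k^2\le N$ for all $k$, then $d^2\rho^2/N\le4\bar r$, where $\bar r=\rho^2(\operatorname{avg}_kn_k^{-1/2})^2$ is the normalized rank of [15]. The mean squared error is then $O(\sigma^2\bar r)$.

### 3.3 Random Gaussian Design

Now let the $\mathcal X_i$ be independent standard Gaussian tensors, independent of the noise. The sign $s=-1$ in Lemma 2 gives restricted strong convexity.

**Lemma 4.** *If $M\ge10^4d^2\rho^2$, then Assumption 1 holds with $\kappa=1/16$ with probability at least $1-e^{-M/32}$.*

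*Proof.* Let $S$ consist of the tensors of unit Frobenius norm in the cone (5). We may assume that $S$ is nonempty. For $\Delta\in S$, (1) and (3) give

$$
\|\Delta_k'\|_{S_1}=\langle(\operatorname{sgn}\Delta_k')',\Delta_{(k)}\rangle\le\sqrt{2r_k}.
$$

By (5), it follows that $\|\Delta\|_{S_1}\le4\sqrt2\,\rho\le6\rho$. Put $F=\sup_{\Delta\in S}(\mu M-\|\mathfrak X(\Delta)\|_1)$. Lemmas 1–3 give

$$
\mathbb EF\le2\sqrt M\cdot6\rho\cdot2d\le M/4.
$$

As a function of the design entries, $F$ is $\sqrt M$-Lipschitz, since $\|\cdot\|_1\le\sqrt M\|\cdot\|_2$ on $\mathbb R^M$. By (8), $F\le M/2$ with probability at least $1-e^{-M/32}$. On this event, every $\Delta\in S$ satisfies

$$
\sqrt M\,\|\mathfrak X(\Delta)\|_2\ge\|\mathfrak X(\Delta)\|_1\ge(\mu-\tfrac12)M\ge M/4.\qquad\square
$$

**Theorem 3.** *Let $M\ge10^4d^2\rho^2$ and $\lambda=12\sigma d/\sqrt M$. With probability at least $1-e^{-d^2/2}-2e^{-M/32}$,*

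$$
\|\hat{\mathcal W}-\mathcal W^*\|_F^2\le815^2\,\frac{\sigma^2d^2\rho^2}{M}.
$$

*Proof.* By (8), $\|\epsilon\|_2\le2\sigma\sqrt M$ except with probability at most $e^{-M/2}$. Given $\epsilon$, the tensor $\mathfrak X^*(\epsilon)/\|\epsilon\|_2$ is standard Gaussian. By Lemma 3, its mean norm is at most $3d$ except with probability at most $e^{-d^2/2}$. These two bounds give the condition on $\lambda$. Apply Lemma 4 and Theorem 1, noting that $3\sqrt2\cdot16\cdot12<815$. $\square$

This is Theorem 3 of [15], with explicit constants that do not depend on $K$.

## 4 Tightness

In this section, we test the main proof against an example that can be solved exactly. Inequality (7) turns out to give the best constant once two of its estimates are made more carefully.

**Theorem 4.** *Theorem 1 holds with $3/2$ in place of $3\sqrt2$. For every $K\ge2$, it fails with any smaller constant.*

*Proof.* First, compare $\hat{\mathcal W}$ with $(1-t)\hat{\mathcal W}+t\mathcal W^*$ instead of $\mathcal W^*$. Use the convexity of the norm, divide by $t$, and let $t\downarrow0$. This gives

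$$
0\le\tfrac1M\langle\epsilon-\mathfrak X(\Delta),\mathfrak X(\Delta)\rangle+\lambda\bigl(\|\mathcal W^*\|_{S_1}-\|\hat{\mathcal W}\|_{S_1}\bigr).
$$

Hence (6) and (7) hold with their first term doubled.

Second, let $C=U_k^\top Z_kV_k$. Since $B_k'=Z_k'-2E_k$ and $\langle Z_k',E_k\rangle=\operatorname{tr}C$, applying (3) to $Z_k$ gives

$$
\|B_k'\|_F^2\le(2r_k-\|C\|_F^2)-4\operatorname{tr}C+4r_k=10r_k-\|C+2I\|_F^2\le9r_k.
$$

The last step holds because $\|C\|_{S_\infty}\le1$, so every singular value of $C+2I$ is at least $1$. Now (7) yields $2\kappa\|\Delta\|_F^2/\lambda\le3\rho\|\Delta\|_F$, which is the first claim.

For the second claim, take $1\le r\le\min_kn_k$ and $\mathcal T=\sum_{j=1}^re_j\otimes\cdots\otimes e_j$. Every unfolding of $\mathcal T$ has $r$ nonzero singular values, all equal to $1$. Let $\mathfrak X$ be the vectorization, and set

$$
\mathcal W^*=3\mathcal T,\qquad\mathfrak X^*(\epsilon)=-\mathcal T,\qquad\lambda=2/N,\qquad\kappa=1/N.
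$$

The hypotheses of Theorem 1 hold. Up to an additive constant, $N$ times the objective (4) equals

$$
\tfrac12\|\mathcal W\|_F^2+2\bigl(\|\mathcal W\|_{S_1}-\langle\mathcal T,\mathcal W\rangle\bigr).
$$

The bracket is nonnegative by (2), so $\hat{\mathcal W}=0$. The error is therefore exactly $3\sqrt r=\frac32\lambda\rho/\kappa$. $\square$

For comparison, estimating the subgradient and the noise separately, as in [5], gives $1+1/\sqrt2$ in this normalization.

## 5 Conclusion

We have proved the main theorem of [15] under its original hypotheses, using only the singular value decomposition and the Cauchy–Schwarz inequality. The spectral norm of $B_k$ gives the cone, and the Frobenius norm of its projection gives the error, with the optimal constant. The two statistical theorems need in addition only Lemma 2, used once with each sign, and Gaussian concentration.

We have not optimized the constants in Theorems 2 and 3. As in [15], the analysis does not cover tensor completion, which calls for a further condition such as incoherence.
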